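# The Most Likely Set of a Wishart Determinantal Point Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for MAP inference in determinantal point processes (DPPs) have been tested on Wishart kernels, where they are compared with one another because the optimum is unknown. We determine the optimum. For $N$ items with Gaussian features in dimension $d\sim\alpha N$, $0<\alpha<1$, the MAP set is more probable than an average set of size $d$ by a factor $\exp\big((1+o(1))\sqrt{2h(\alpha)N\log N}\big)$, where $h$ is the binary entropy. We also find the maximum of the softmax extension at each polynomial distance from the integral points. The proof uses a moment inequality for arbitrary norms of a wedge product of $d$ Gaussian vectors, with a constant polynomial in $d$ where hypercontractivity gives an exponential one. Greedy selection obtains a vanishing fraction of the optimal gain in log-probability, and so does every polynomial algorithm of degree $o(N)$. Full-rank kernels behave differently. When $d=N$, the MAP set omits only about $\frac2\pi\sqrt{2\log N}$ items. A spectral rule then obtains almost all of the optimal gain over the full set, while greedy again obtains almost none.

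## 1 Introduction

A DPP gives each subset of a ground set a probability proportional to a principal minor of a kernel matrix, which makes it a convenient model of diversity [1]. Finding the most likely (MAP) set is NP-hard [2]. Gillenwater, Kulesza and Taskar [3] approached the problem through a continuous relaxation, the softmax extension. They tested it on Wishart kernels and observed an advantage over greedy selection that grows with the number of items.

Such an experiment does not reveal how far either method is from the optimum. The approximation ratio does not help either: on these kernels, even a fixed set of the right size has log-determinant within a factor $1-o(1)$ of the best. We therefore ask how probable the MAP set of a Wishart DPP is, and whether an algorithm can come close. We compute the optimum for kernels of proportional rank and of full rank. In the first case we rule out two broad classes of algorithms, and in the second we give an algorithm that succeeds.

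Earlier work concerns either worst-case kernels or other statistics of random ones. The largest $d\times d$ principal minor can be approximated within $e^{d+o(d)}$ [4], and some exponential loss is unavoidable unless P = NP [5, 6]. The differences that matter on Wishart kernels lie well below this resolution. The law of a single random determinant is well understood [7, 8]. The closest results on maxima that we know concern extreme *eigenvalues* of principal submatrices [9, 10], and these do not determine the largest determinant. Our answer has the form of Derrida's random energy model [11]. As in Frieze's argument for random graphs [12], we amplify a weak second moment bound by concentration. The new ingredient is the concentration inequality itself; results in a similar spirit for volumes of random projections appear in [13]. Our hardness result uses the overlap gap method [14], with Wein's ladder construction [15] and the reversibility argument of Huang and Sellke [16].

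## 2 Background

A DPP with positive semidefinite kernel $L$ gives $Y\subseteq[N]$ probability proportional to $\det(L_Y)$. Write $f(Y)=\log\det(L_Y)$ and $\mathrm{OPT}=\max_Yf(Y)$, so that differences of $f$ are log-probability ratios. The softmax extension of [3] is

$$\tilde F(x)=\log\mathbb E_{Y\sim x}\det(L_Y)=\log\det(\mathrm{diag}(x)(L-I)+I),\tag{1}$$

where $Y\sim x$ includes each item $i$ independently with probability $x_i$. Clearly $\tilde F\le\mathrm{OPT}$ on $[0,1]^N$.

### 2.1 Wishart kernels

Throughout, $L=B^\top B$, where $B\in\mathbb R^{d\times N}$ has independent standard normal entries. Unless stated otherwise, $d/N\to\alpha\in(0,1)$. We set

$$\ell=\sqrt{N\log N},\qquad h(p)=-p\log p-(1-p)\log(1-p).$$

Random $o(1)$ terms tend to zero in probability, and $C$ denotes an absolute constant that may change between lines.

For $|Y|=d-a$ with $a\ge0$, and for independent chi-square variables, define

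$$X_Y=f(Y)-\log\frac{d!}{a!},\qquad \Xi_{a,b}=\sum_{a<m\le b}\log\frac{\chi^2_m}{m}.$$

Gram–Schmidt gives the Bartlett decomposition [17]. If $Z\subseteq Y$, $|Z|=d-b$ and $|Y|=d-a$, then

$$X_Y-X_Z\sim\Xi_{a,b},\ \text{ independently of all columns outside }Y\setminus Z.\tag{2}$$

In particular, a fixed set of size $d$ has expected determinant $d!$, and its value $f(Y)$ is typically within $O(\log N)$ of $\log d!$. We take $\log d!$ as the baseline.

**Lemma 1.** *Fix $t>0$ and $0<\theta<1/2$.*

*(a) For $\beta\ge0$ and $1\le a\le b$, we have $\log\mathbb Ee^{\beta\Xi_{a,b}}\le\beta^2\log(b/a)$.*

*(b) Uniformly in $0\le a\le b\le N$, we have $\Pr(\Xi_{a,b}\ge t\ell)\le e^{-(t^2/2-o(1))N}$.*

*(c) For $a=\lceil N^{1-\theta}\rceil$, we have $\Pr(\Xi_{a,d}\ge t\ell)=e^{-(t^2/(4\theta)+o(1))N}$.*

Proofs are given in the supplementary material, after the references.

The variance of $\Xi_{0,d}$ is about $2\log N$, but (b) is the tail bound of a Gaussian with variance $\log N$. The factors with $m\ll\sqrt N$ carry half the variance and are too few to produce a deviation of order $\ell$. Extrapolating from the central limit theorem would therefore overestimate the optimal gain.

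## 3 The MAP Value

Upper bounds on OPT come from counting. A second moment argument matches them, but only with probability $e^{-o(N)}$. To reach high probability, we need to show that the maximum of exponentially many minors is about as concentrated as a single minor.

### 3.1 Concentration

The $d\times d$ minors of $B$ are the coordinates of the wedge product of its rows. The largest minor in absolute value is thus a norm of that product. Our inequality holds for every such norm.

**Theorem 2.** *Let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb R^N$, for any $1\le d\le N$. Let $\phi$ be a nonzero seminorm on $\Lambda^d\mathbb R^N$, and put $R=\phi(g_1\wedge\dots\wedge g_d)$. For all $q\ge2$,*

$$\|R\|_q\le\prod_{m=1}^d\Big(1+\frac{q-2}m\Big)^{1/2}\|R\|_2\le(ed)^{(q-2)/2}\|R\|_2,\tag{3}$$

*where $\|R\|_q=(\mathbb ER^q)^{1/q}$. Moreover,*

$$\mathbb E\,\big|\log R-\log\|R\|_2\big|\le C\log(ed).\tag{4}$$

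For a general Gaussian chaos of degree $d$, hypercontractivity gives the constant $(q-1)^{d/2}$. The improvement in (3) comes from antisymmetry. Polynomial growth is necessary: when $q=4$ and $R$ is a single minor, the true ratio is the square root of the product in (3).

Markov's inequality with $q=s/\log(ed)$ gives

$$\Pr\big(R\ge e^s\|R\|_2\big)\le\exp\Big(-\frac{s^2}{2\log(ed)}\Big)\qquad\text{for }s\ge2\log(ed).\tag{5}$$

### 3.2 The optimum and the softmax landscape

We treat OPT together with the fractional part of the cube. For $0<\theta\le1$, let

$$\Phi(\theta)=\max\Big\{\tilde F(x):\ x\in[0,1]^N,\ \sum_i\min(x_i,1-x_i)\ge N^{1-\theta}\Big\}.$$

**Lemma 3.** *We have $\mathrm{OPT}\le\log d!+(\sqrt{2h(\alpha)}+o(1))\ell$. For fixed $\theta<1/2$, we have $\Phi(\theta)\le\log d!+(2\sqrt{\theta h(\alpha)}+o(1))\ell$.*

**Lemma 4.** *For fixed $\theta<1/2$, both $\Phi(\theta)$ and $\max_{|Y|=d}f(Y)$ are at least $\log d!+(2\sqrt{\theta h(\alpha)}-o(1))\ell$.*

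The function $\Phi$ is nondecreasing and at most OPT. Letting $\theta$ increase to $1/2$ in Lemma 4 gives our main result.

**Theorem 5.** *If $d/N\to\alpha\in(0,1)$, then*

$$\mathrm{OPT}=\log d!+(1+o(1))\sqrt{2h(\alpha)N\log N},\tag{6}$$

*and the same holds under the constraint $|Y|=d$. For every fixed $\theta\in(0,1]$,*

$$\frac{\Phi(\theta)-\log d!}{\mathrm{OPT}-\log d!}\longrightarrow\min\big(\sqrt{2\theta},\,1\big)\quad\text{in probability.}\tag{7}$$

By (7), the softmax extension shows a constant fraction of the optimal gain only within $\ell_1$ distance $N^{1-\Omega(1)}$ of an integral point.

The theorem also determines the largest Plücker coordinate of a random subspace.

**Corollary 6.** *Consider the DPP whose marginal kernel is the projection onto a uniformly random $d$-dimensional subspace of $\mathbb R^N$. Its most likely set has probability $\binom Nd^{-1}\exp\big((1+o(1))\sqrt{2h(\alpha)N\log N}\big)$.*

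## 4 Algorithms

### 4.1 Greedy selection

A *pivoting algorithm* sees the diagonal of $L$ and selects items irrevocably, one at a time. It sees the column of $L$ for each item it has selected. It may be randomized and may stop at any point. Greedy selection and its lazy and randomized variants are of this form, since their marginal gains are determined by this information.

**Theorem 7.** *Let $Y$ be the output of a pivoting algorithm.*

*(a) For all $d\le N$, we have $\mathbb E\,(f(Y)-\log d!)_+\le C\sqrt N$.*

*(b) If $d=N$, then $\Pr\big(f(Y)\ge\log\det L+s\big)\le C/\log s$ for all $s>1$.*

By (a) and (6), greedy loses a factor $\exp(\Omega(\sqrt{N\log N}))$ in probability at proportional rank. Part (b) is used in Section 4.3.

### 4.2 Stable algorithms

A different obstruction applies to algorithms that read the whole kernel. Call $Y$ *$t$-good* if $f(Y)\ge\log d!+t\ell$. For every $t>0$, the good sets split into small separated clusters, even in a larger ground set.

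**Lemma 8.** *Fix $t,\delta>0$ and an integer $\kappa\ge1$, and let $B$ have $\kappa N$ columns. There is $\eta>0$ such that the following hold with probability $1-e^{-\Omega(N)}$. Every $t$-good set has at least $d-N^{2/3}$ items. Every sequence $Y_0,\dots,Y_T$ of $t$-good sets with $|Y_s\triangle Y_{s+1}|\le\eta N$ for all $s$ satisfies $|Y_T\setminus Y_0|\le\delta N$.*

Let $B^\epsilon$ be obtained by resampling each column of $B$ independently with probability $\epsilon$. Call an algorithm $\mathcal A$ *stable* if, for some $\epsilon\to0$ with $\epsilon N\to\infty$,

$$|\mathcal A(B)\triangle\mathcal A(B^\epsilon)|/N\to0\quad\text{in probability.}$$

The two runs share their random seed. The expected number of resampled items may grow arbitrarily slowly.

**Theorem 9.** *For every $t>0$, a stable algorithm outputs a $t$-good set with probability $o(1)$.*

An *algorithm of degree $D$* computes $x(B)\in\mathbb R^N$ with $\mathbb E|x|^2=O(N)$, where each coordinate is a sum of square-integrable functions of at most $D$ columns. Polynomials of degree $D$ in $B$ are an example. It selects each $i$ for which $x_i$ exceeds an independent uniform threshold in $[0,1]$. It may then change $o(N)$ items by any rule.

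**Corollary 10.** *The output of an algorithm of degree $o(N)$ satisfies $f(Y)\le\log d!+o(\ell)$.*

The range $o(N)$ cannot be enlarged to $N$, since degree $N$ includes exhaustive search.

### 4.3 Full-rank kernels

The unconstrained experiments of [3] use $d=N$. Here Jacobi's identity

$$f([N]\setminus T)=\log\det L+\log\det\big((L^{-1})_T\big)\tag{8}$$

shows that the problem is governed by the smallest eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $L$. Put

$$\tau=\frac{2\log N}N,\qquad K=\frac2\pi\sqrt{2\log N}.$$

A random unit vector has largest squared coordinate about $\tau$. Each eigenvalue below $\tau$ can therefore pay for one deletion, which suggests the following rule, in the spirit of rank-revealing QR [18].

> **Algorithm 1** Spectral deletion
>
> **Input:** kernel $L$ of full rank
> $V\leftarrow$ the $N\times k$ matrix of unit eigenvectors with $\lambda_j\le\tau$, with random signs
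> $G\leftarrow VS^{1/2}$, for an independent $k\times k$ Wishart matrix $S$ with $N$ degrees of freedom
> Split $[N]$ into $k$ consecutive blocks of nearly equal size
> $i_j\leftarrow$ the item $i$ of block $j$ that maximizes $G_{ij}$, for $j=1,\dots,k$
> **Output:** $[N]\setminus\{i_1,\dots,i_k\}$

**Lemma 11.** *Let $d=N$ and fix $y>0$. In probability,*

$$\frac1K\sum_j\frac{y\tau}{\lambda_j+y\tau}\to\frac\pi2\sqrt y,\qquad\frac{\#\{j:\lambda_j\le y\tau\}}K\to\sqrt y,\qquad\frac1K\sum_j\log_+\frac{y\tau}{\lambda_j}\to2\sqrt y.$$

**Theorem 12.** *If $d=N$, the MAP set omits $(1+o(1))K$ items, and*

$$\mathrm{OPT}=\log\det L+(1+o(1))\frac4\pi\sqrt{2\log N}.\tag{9}$$

*The value of the output of Algorithm 1 also satisfies (9).*

By Theorem 7(b), the log-probability ratio of Algorithm 1 to greedy is at least $(2-o(1))K$. An efficient algorithm can thus have an unbounded advantage over greedy on this benchmark, consistent with the trend reported in [3]. However, the benchmark only tests the choice of a few items to discard. At $N=200$, the asymptotic formula gives $K\approx2.1$.

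## 5 Conclusion

We determined the leading term of the MAP gain for Wishart DPPs. At full rank it has order $\sqrt{\log N}$ and can be attained efficiently. At proportional rank it has order $\sqrt{N\log N}$, and pivoting and stable algorithms obtain a vanishing fraction of it. The latter kernels therefore provide a demanding benchmark with a known optimum. Our lower bounds concern these two classes, not all polynomial-time algorithms. In particular, we have not shown that local optimization of the softmax extension, run to convergence, is stable.

---

# Supplementary Material

## A Proof of Lemma 1

With $\psi$ the digamma function, for $\beta>-m/2$ we have

$$\Lambda_m(\beta):=\log\mathbb E(\chi_m^2/m)^\beta=\int_0^\beta\big[\psi(m/2+u)-\log(m/2)\big]\,du.$$

Recall that $\log x-1/x\le\psi(x)\le\log x$. For $\beta\ge0$, this gives

$$\Lambda_m(\beta)\le\min\{\beta^2/m,\ \beta\log(1+2\beta/m)\}.$$

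Summing the first bound proves (a).

For (b), take $\beta=\lceil t\sqrt{N/\log N}\rceil$. The terms with $m\le\beta$ total at most $\beta\sum_{m\le\beta}\log(3\beta/m)\le3\beta^2$. The others total at most $\beta^2\log(N/\beta)=(t^2/2+o(1))N$. Since $\beta t\ell\ge t^2N$, Markov's inequality proves (b).

For (c), fix a real $u\ne0$ and take $\beta=uN/\ell$. Then $1\ll|\beta|\ll a$, so uniformly in $m>a$,

$$\Lambda_m(\beta)=\beta^2/m+O\big(|\beta|/m+|\beta|^3/m^2\big)=(1+o(1))\beta^2/m.$$

Hence $N^{-1}\log\mathbb E\exp(uN\Xi_{a,d}/\ell)\to\theta u^2$. The Gärtner–Ellis theorem gives the rate $t^2/(4\theta)$. ∎

## B Proof of Theorem 2

Let $R_j=\mathbb E[R^2\mid g_1,\dots,g_j]^{1/2}$, so that $R_0=\|R\|_2$ and $R_d=R$. These are almost surely positive, because $R$ dominates the absolute value of a nonzero polynomial.

Fix $j$, condition on $g_1,\dots,g_{j-1}$, and write $\omega=g_1\wedge\dots\wedge g_{j-1}$ and $m=d-j+1$. The function

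$$\nu(u)=\big(\mathbb E\,\phi(\omega\wedge u\wedge g_{j+1}\wedge\dots\wedge g_d)^2\big)^{1/2}$$

is a seminorm on $\mathbb R^N$, with $R_j=\nu(g_j)$ and $\mathbb E\nu(g_j)^2=R_{j-1}^2$. We claim that

$$m\,\nu(u)^2\le R_{j-1}^2\quad\text{for every unit vector }u.\tag{10}$$

For $i\ge j$, write $g_i=z_iu+g_i'$ with $g_i'\perp u$. The vector $z\in\mathbb R^m$ is standard Gaussian and independent of the $g_i'$. Mix $g_j,\dots,g_d$ by an $m\times m$ orthogonal matrix that depends only on $z$ and sends $z$ to $|z|e_1$. Their wedge product changes at most in sign, and the vectors become

$$|z|u+g_j'',\quad g_{j+1}'',\quad\dots,\quad g_d''.$$

The $g_i''$ are independent standard Gaussians in $u^\perp$, independent of $z$. Jensen's inequality in the centered vector $g_j''$ gives

$$R_{j-1}^2\ge\mathbb E|z|^2\cdot\mathbb E\,\phi(\omega\wedge u\wedge g_{j+1}''\wedge\dots\wedge g_d'')^2=m\,\nu(u)^2.$$

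The equality holds because wedging with $u$ removes the $u$-components of the other vectors. This proves (10).

Conditionally, then, $W=R_j/R_{j-1}$ is a seminorm of $g_j$ with $\mathbb EW^2=1$ and Lipschitz constant $\sigma\le m^{-1/2}$.

**Moments.** We use the computation of [19]. For $q\ge2$, the Gaussian logarithmic Sobolev inequality and Hölder's inequality give

$$\frac{\mathrm d}{\mathrm dq}\|W\|_q^2=\frac2{q^2}\|W\|_q^{2-q}\,\mathrm{Ent}(W^q)\le\sigma^2\|W\|_q^{2-q}\,\mathbb EW^{q-2}\le\sigma^2.$$

Thus $\mathbb E[R_j^q\mid g_1,\dots,g_{j-1}]\le(1+(q-2)/m)^{q/2}R_{j-1}^q$. Iterating, and using $\sum_{m\le d}1/m\le\log(ed)$, proves (3).

**Logarithms.** The Poincaré inequality gives $\mathrm{Var}\,W\le\sigma^2$. Hence $\mathbb EW\ge1-\sigma^2$ and $\mathbb E(W-1)^2\le2\sigma^2$. Gaussian concentration then gives $\Pr(W\le1/2)\le C\sigma^4$.

By Hahn–Banach, $W\ge|\langle w,g_j\rangle|$ for some vector $w$ of length $\sigma$, so $\Pr(W\le s)\le s/\sigma$. For $s\le1/2$, combining the two bounds gives

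$$\Pr(W\le s)\le(C\sigma^4)^{2/3}(s/\sigma)^{1/3}\le C\sigma^2s^{1/3}.$$

It follows that $\mathbb E\log_+\frac1{2W}=\int_0^{1/2}\Pr(W\le s)\,ds/s\le C\sigma^2$. For every $x>0$,

$$\log x\ge(x-1)-(x-1)^2-\log_+\tfrac1{2x}.$$

Therefore $\mathbb E\log W\ge-C/m$, and summing over $j$ gives $\mathbb E\log(R/R_0)\ge-C\log(ed)$. Since also $\mathbb E\log_+(R/R_0)\le\mathbb ER/R_0\le1$, we obtain (4). ∎

## C Proofs for Section 3.2

### Proof of Lemma 3

**Integral points.** There are $e^{(h(\alpha)+o(1))N}$ sets with size between $d-N^{2/3}$ and $d$. By Lemma 1(b), they all have $X_Y\le(\sqrt{2h(\alpha)}+o(1))\ell$. The same lemma shows that, with high probability, all sets of size at most $d$ have $X_Y\le2\ell$. For size $d-a$ with $a>N^{2/3}$ we have $\log a!\gg\ell$, so these sets have $f(Y)<\log d!$. Sets larger than $d$ have determinant zero. This bounds OPT.

**Reduction to finitely many averages.** Let $x$ be feasible for $\Phi(\theta)$, and let $v=\lfloor N^{1-\theta}\rfloor$. Generate $Y\sim x$ as follows. Declare each $i$ *free* independently with probability $2\min(x_i,1-x_i)$. Decide free items by fair coins, and decide the others by rounding $x_i$ to the nearest integer.

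The expected number of free items is at least $2v$, so at least $v$ are free except with probability $e^{-v/4}$. Let $H$ consist of the first $v$ free items, and put $A=Y\setminus H$ and $j=|Y\cap H|$. Except with probability $2e^{-v/18}$, we have $v/3\le j\le2v/3$. Given $(A,H,j)$, the set $Y\cap H$ is a uniform $j$-subset of $H$. Consequently,

$$e^{\Phi(\theta)}\le\max_{A,H,j}M(A,H,j)+3e^{\mathrm{OPT}-v/18},\qquad M=\binom vj^{-1}\sum_{J\subseteq H,\ |J|=j}\det(L_{A\cup J}).\tag{11}$$

The maximum is over disjoint $A,H$ with $|H|=v$, and over $v/3\le j\le2v/3$. Since $v\gg\ell$, the error term is at most $d!$ with high probability.

**Bounding the averages.** Write $|A|=d-a$. We may assume $a\ge j$, as otherwise $M=0$. Projecting the columns in $H$ onto the orthogonal complement of those in $A$ gives a standard Gaussian $a\times v$ matrix $G$, independent of $L_A$. By Cauchy–Binet,

$$\sum_J\det(L_{A\cup J})=\det(L_A)\sum_{I\subseteq[a],\ |I|=j}\det\big((GG^\top)_I\big).$$

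Each term of the last sum has the law of $\frac{v!}{(v-j)!}e^{\Xi_{v-j,v}}$. For $\beta\ge1$, Minkowski's inequality and Lemma 1(a) give

$$\|M\|_\beta\le\frac{d!}{a!}\Big(\frac da\Big)^\beta\binom aj\,j!\,3^\beta\le\frac{d!}{(a-j)!}\Big(\frac{9d}v\Big)^\beta.$$

Taking $\beta=t\ell/(2\theta\log N)$ yields

$$\Pr\Big(\log M\ge\log\frac{d!}{(a-j)!}+t\ell\Big)\le e^{-(t^2/(4\theta)-o(1))N}.$$

There are $e^{(h(\alpha)+o(1))N}$ triples with $a-j\le N^{2/3}$. A union bound covers them for any $t>2\sqrt{\theta h(\alpha)}$. There are at most $N3^N$ other triples. A union bound covers these with $t=2$, and the factor $(a-j)!$ then forces $M<d!$. Substituting into (11) completes the proof. ∎

### Proof of Lemma 4

Let $a=\lceil N^{1-\theta}\rceil$, and fix a set $H$ of $2a$ items. For $A\subseteq[N]\setminus H$ of size $d-a$, define

$$Q_A=4^{-a}\sum_{J\subseteq H,\ |J|=a}\det(L_{A\cup J}),\qquad Q=\max_AQ_A.$$

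The point $x=\mathbf 1_A+\frac12\mathbf 1_H$ is feasible for $\Phi(\theta)$, and $\tilde F(x)\ge\log Q_A$. Also $Q\le\max_{|Y|=d}\det(L_Y)$. It therefore suffices to bound $Q$ from below.

**Second moment.** Fix $0<t<2\sqrt{\theta h(\alpha)}$, and choose $0<\eta<1/2$ with $t^2/(4\theta)<h(\alpha)-2h(\eta)$. For each $A$, at most $e^{2h(\eta)N}$ sets $A'$ of the same size have $|A\setminus A'|<\eta N$. Greedy packing thus gives a family $\mathcal C$ of at least $e^{(h(\alpha)-2h(\eta)-o(1))N}$ sets, with $|A\setminus A'|\ge\eta N$ for distinct members.

Let $p=\Pr(X_A\ge t\ell)$. By Lemma 1(c), $p|\mathcal C|\to\infty$. For distinct $A,A'\in\mathcal C$, put $b=d-|A\cap A'|\ge\eta N$. By (2),

$$X_A+X_{A'}\sim2\Xi_{b,d}+\Xi_{a,b}+\Xi'_{a,b},$$

with independent summands. Lemma 1(a) with $\beta=t\ell/(2\theta\log N)$ gives

$$\Pr(X_A\ge t\ell,\ X_{A'}\ge t\ell)\le\exp\Big(-2\beta t\ell+4\beta^2\log\frac1\eta+2\beta^2\log\frac da\Big)=p^2e^{o(N)},$$

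because $\beta^2=O(N/\log N)$. By the second moment inequality, some $A\in\mathcal C$ has $X_A\ge t\ell$ with probability at least $e^{-o(N)}$.

Choose such an $A$ using only the columns outside $H$. Projecting the columns in $H$ as in the previous proof gives, conditionally,

$$Q_A\sim d!\;4^{-a}\binom{2a}a\exp(X_A+\Xi_{a,2a}).$$

Here $4^{-a}\binom{2a}a\ge1/(2a+1)$, and $\Xi_{a,2a}$ has bounded mean and variance. Hence

$$\Pr\big(\log Q\ge\log d!+t\ell-C\log N\big)\ge e^{-o(N)}.\tag{12}$$

**Amplification.** The variable $\sqrt Q$ is a maximum of Euclidean seminorms of the vector of $d\times d$ minors of $B$, so Theorem 2 applies to it. By (5), for every fixed $\epsilon>0$,

$$\Pr(\log Q\ge\log\mathbb EQ+\epsilon\ell)\le e^{-\Omega(N)}.$$

Comparison with (12) forces $\log\mathbb EQ\ge\log d!+(t-o(1))\ell$. By (4), $\log Q=\log\mathbb EQ+o(\ell)$. Now let $t$ increase to $2\sqrt{\theta h(\alpha)}$. ∎

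### Proof of Corollary 6

The row space of $B$ is uniform, and its projection DPP gives a $d$-set $Y$ probability $\det(L_Y)/\det(BB^\top)$. The denominator has the law of $\frac{N!}{(N-d)!}e^{\Xi_{N-d,N}}$, and $\Xi_{N-d,N}$ has bounded mean and variance. Apply Theorem 5. ∎

## D Proof of Theorem 7

If the algorithm stops early, continue selecting in index order until $d$ items are chosen. Count time backwards by $m=d,\dots,1$, the dimension of the orthogonal complement $E_m$ of the columns selected so far. Let $i(m)$ be the item selected at time $m$. For an item $i$ still available at that time, let $\rho_i(m)$ be the squared length of its column's projection onto $E_m$.

Let the *history* at time $m$ consist of the seed, the selected columns, all column lengths, and all projections onto $E_m^\perp$. The history determines $i(m)$. Given the history, the projections of the available columns onto $E_m$ have independent uniform directions. This follows by induction: revealing the direction of $i(m)$, and the components of the others along it, leaves their remaining directions independent and uniform in $E_{m-1}$.

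For $i\ne i(m)$ available and $m\ge2$, the ratios $\rho_i(m-1)/\rho_i(m)$ are therefore independent $\mathrm{Beta}(\frac{m-1}2,\frac12)$ variables, independent of the history. Extend the sequences of selected items using fresh ratios with the same laws. Then $\rho_i(m)\sim\chi_m^2$ for all $i$ and $m$, and the increments of

$$\xi_i(m)=\log(\rho_i(m)/m)$$

are independent of the past. Since $\|\xi_i(m)\|_4\le Cm^{-1/2}$, Doob's inequality for the centered process gives

$$\|Z_{i,n}\|_4\le Cn^{-1/2},\qquad Z_{i,n}=\max_{n\le m\le d}|\xi_i(m)|.\tag{13}$$

**(a)** If $|Y|=d-a$, then $f(Y)=\log(d!/a!)+\sum_{m>a}\xi_{i(m)}(m)$. The items $i(m)$ are distinct, so Hölder's inequality and (13) give

$$\mathbb E\sum_{n\le m<2n,\ m\le d}|\xi_{i(m)}(m)|\le n^{3/4}\Big(\sum_i\mathbb EZ_{i,n}^4\Big)^{1/4}\le C(nN)^{1/4}.$$

Summing over the powers of two $n\le d$ proves (a).

**(b)** Now exactly $m$ items are available at time $m$. For each power of two $n<N$, let $n'=\min(2n,N)$. Let $W_n$ be the maximum of $|\xi_i(m)-\xi_i(n')|$ over $n\le m\le n'$ and over the items available at time $n'$. These increments are independent of which items are available. So (13) gives $\mathbb EW_n\le C(2n)^{1/4}n^{-1/2}$.

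Similarly $\mathbb E\max_i|\xi_i(N)|\le CN^{-1/4}$. Thus $W=\max_i|\xi_i(N)|+\sum_nW_n$ has $\mathbb EW\le C$. Telescoping shows that $|\xi_{i(m)}(m)|\le W$ for every $m$. If $Y$ omits $a$ items, then

$$f(Y)-\log\det L=-\sum_{m\le a}\log\rho_{i(m)}(m)\le aW-\log a!\le e^W.$$

Markov's inequality for $W$ proves (b). ∎

## E Proofs for Section 4.2

### Proof of Lemma 8

Let $m=\lceil16\kappa/t^2\rceil$. Choose $\eta>0$ so that

$$3m\eta<\min(\delta,\,1-\alpha,\,1/2),\qquad(m+1)h(3m\eta)\le\kappa.$$

With probability $1-e^{-\Omega(N)}$, both of the following hold:

1. $X_Y\le2\sqrt\kappa\,\ell$ whenever $|Y|\le d$.
2. $X_Y\le t\ell/2$ whenever $|Y|\le d-\eta N$.

Both are union bounds over at most $2^{\kappa N}$ sets. The first uses Lemma 1(b). The second uses Lemma 1(a), which bounds each failure probability by $\exp(-t^2\ell^2/(16\log(1/\eta)))$. As in Lemma 3, the first property implies that good sets have at least $d-N^{2/3}$ items.

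A *ladder* is a sequence $Z_0,\dots,Z_m$ of sets with sizes in $[d-N^{2/3},d]$ such that, with $U_s=Z_0\cup\dots\cup Z_s$,

$$\eta N\le|Z_s\setminus U_{s-1}|\le2\eta N\qquad(1\le s\le m).$$

For large $N$, we have $|U_m|\le d+2m\eta N\le N$, and each $Z_s$ omits at most $3m\eta N$ items of $U_m$. Choosing $U_m$ first shows that the number of ladders is at most

$$2^{\kappa N}e^{(m+1)h(3m\eta)N}\le(2e)^{\kappa N}.$$

Suppose the second property holds and all sets of a ladder are good. Then

$$D_s:=X_{Z_s}-X_{Z_s\cap U_{s-1}}\ge t\ell/2\qquad(1\le s\le m).$$

For a fixed ladder, (2) shows that $D_s$ is independent of the columns in $U_{s-1}$, and these columns determine $D_1,\dots,D_{s-1}$. By Lemma 1(b), all $m$ inequalities hold with probability at most

$$e^{-(mt^2/8-o(1))N}\le e^{-(2\kappa-o(1))N}.$$

Since $2e<e^2$, with probability $1-e^{-\Omega(N)}$ there is no ladder of good sets.

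Now take a sequence $Y_0,\dots,Y_T$ as in the lemma, and set $Z_0=Y_0$. Having chosen $Z_{s-1}$, let $Z_s$ be the first later set with at least $\eta N$ items outside $U_{s-1}$. Its predecessor in the sequence has fewer than $\eta N$ such items, so $Z_s$ has at most $2\eta N$. As there is no ladder, the process ends at some $s<m$. Then

$$|Y_T\setminus Y_0|\le|Y_T\setminus U_s|+|U_s\setminus Y_0|\le(2s+1)\eta N\le\delta N.\qquad∎$$

### Proof of Theorem 9

Choose an integer $r$ with $e^{-2r}\le\alpha/4$. Take $\eta$ from Lemma 8 with $\kappa=2r+2$ and $\delta=\alpha/3$. Starting from $B$, apply $\epsilon$-resampling $T=2\lceil r/\epsilon\rceil=o(N)$ times, and run $\mathcal A$ on each matrix with the same seed.

Call a step *successful* if both of its outputs are $t$-good, the outputs differ in at most $\eta N/2$ indices, and the matrices differ in at most $\eta N/4$ columns. Let $q$ be the probability that a step is successful, and $p$ the probability that $\mathcal A(B)$ is good.

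Given the seed, the resampled positions and the retained columns, the two matrices of a step are independent and identically distributed. So both outputs are good with probability at least $p^2$. Stability then gives $q\ge p^2-o(1)$.

Following [16], fix the seed and define

$$(Pg)(B)=\mathbb E\big[g(B^\epsilon)\,\mathbf 1\{\text{the step is successful}\}\mid B\big].$$

Resampling is reversible and success is symmetric in the two matrices, so $P$ is self-adjoint on Gaussian $L^2$. Since $T$ is even, Jensen's inequality for the spectral measure gives $\langle1,P^T1\rangle\ge\langle1,P1\rangle^T$. Averaging over the seed and using Jensen again, all $T$ steps succeed with probability at least $q^T$.

We now bound the same probability from above. Draw the original and fresh columns in order from one independent Gaussian sequence. Except with probability $e^{-\Omega(N)}$, at most $\kappa N$ columns are used, at most $\alpha N/2$ original columns survive, and Lemma 8 holds for the first $\kappa N$ columns.

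On this event, suppose that all steps succeed. Viewed as subsets of the $\kappa N$ columns, the outputs are good sets with consecutive differences at most $\eta N$. But the last output contains at least $d-N^{2/3}-\alpha N/2>\delta N$ fresh columns, contradicting Lemma 8.

Hence $q^T\le e^{-\Omega(N)}$. Since $T=o(N)$, we get $q\to0$, and so $p\to0$. ∎

### Proof of Corollary 10

We may assume $D\ge1$. Resampling multiplies the Efron–Stein component of $x$ on a set $S$ of columns by $(1-\epsilon)^{|S|}$, and only components with $|S|\le D$ occur. Thus

$$\mathbb E|x(B)-x(B^\epsilon)|^2\le2D\epsilon\,\mathbb E|x(B)|^2.$$

For $\epsilon=(DN)^{-1/2}$, this is $o(N)$, while $\epsilon\to0$ and $\epsilon N\to\infty$. With shared thresholds, the expected distance between the rounded sets is at most $\mathbb E\|x(B)-x(B^\epsilon)\|_1=o(N)$. The final changes add $o(N)$. The algorithm is therefore stable, and Theorem 9 applies for every $t>0$. ∎

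## F Proofs for Section 4.3

### Proof of Lemma 11

The unordered eigenvalues have density proportional to $\prod_j\lambda_j^{-1/2}e^{-\lambda_j/2}\prod_{j<k}|\lambda_j-\lambda_k|$ [17]. For $0<s\le1$, put $p_j=s/(\lambda_j+s)$ and $n_s=\sum_jp_j$. Note that

$$\frac{\partial p_j}{\partial\lambda_j}=-\frac{p_j^2}s,\qquad\frac{p_k-p_j}{\lambda_j-\lambda_k}=\frac{p_jp_k}s.$$

For a polynomial $\Psi$, integrate by parts with the vector field whose $j$th component is $2s(1-p_j)\Psi(n_s)$. The boundary terms vanish, and we obtain

$$\mathbb E\Big[\Psi(n_s)\Big(n_s^2-Ns+sn_s-\sum_jp_j(1-p_j)\Big)\Big]=2\,\mathbb E\Big[\Psi'(n_s)\sum_jp_j^2(1-p_j)\Big].$$

With $\Psi(n)=n^2-Ns$, this gives $\mathbb E\Psi^2\le\mathbb E[|\Psi|n_s]+4\mathbb En_s^2$. By Cauchy–Schwarz,

$$\|n_s^2-Ns\|_2\le3\|n_s\|_2,\qquad\text{and hence}\qquad\|n_s\|_2\le\sqrt{Ns}+3.\tag{14}$$

Since $\sqrt{N\tau}=\pi K/2\to\infty$, taking $s=y\tau$ proves the first limit.

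We have $\frac\pi2\sqrt y=\int_0^\infty\frac y{y+z}\,d\sqrt z$. Apply the continuity theorem for Stieltjes transforms to $K^{-1}\sum_j\delta_{\lambda_j/\tau}$, along subsequences on which the first limit holds almost surely for all rational $y$. This gives the second limit.

For the third, write

$$\sum_j\log_+\frac{y\tau}{\lambda_j}=\int_0^{y\tau}\#\{j:\lambda_j\le s\}\,\frac{ds}s.$$

For fixed $0<\delta<y$, the interval $[\delta\tau,y\tau]$ contributes $(2\sqrt y-2\sqrt\delta+o(1))K$, by the second limit and monotonicity. The variable $N\lambda_1$ converges in distribution to an almost surely positive limit [20]. So with high probability the integrand vanishes below $1/(N\log N)$.

On the remaining interval, use $\#\{j:\lambda_j\le s\}\le2n_s$. By (14), its expected contribution is at most $2\pi\sqrt\delta K+O(\log\log N)$. Let $\delta\to0$. ∎

### Proof of Theorem 12

With random signs, the eigenvectors $u_j$ form a Haar orthogonal matrix that is independent of the eigenvalues.

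**Upper bound.** Fix $y>0$, and define

$$A=\sum_j\frac{u_ju_j^\top}{\max(\lambda_j,y\tau)},\qquad c_j=\min\Big(1,\frac{y\tau}{\lambda_j}\Big).$$

Given the eigenvalues, $y\tau A_{ii}$ has the law of $\sum_jc_jg_j^2/|g|^2$ for a standard Gaussian $g\in\mathbb R^N$. By Lemma 11, $\sum_jc_j\le2n_{y\tau}=O(\sqrt{\log N})$ with high probability. For $0<\epsilon<1/2$, the inequality $1-(1-\epsilon)c\ge\epsilon^c$ on $[0,1]$ then gives

$$\mathbb E\exp\Big(\frac{1-\epsilon}2\sum_jc_jg_j^2\Big)\le\epsilon^{-\sum_jc_j/2}=N^{o(1)}.$$

So $\sum_jc_jg_j^2\le2(1+2\epsilon)\log N$ and $|g|^2\ge(1-\epsilon)N$, except with probability $o(1/N)$. A union bound yields $\max_iA_{ii}\le(1+o(1))/y$.

Since $L^{-1}\succeq A$, monotonicity of Schur complements gives

$$\det\big((L^{-1})_T\big)\le\det(A_T)\,\frac{\det(L^{-1})}{\det A}.$$

By Hadamard's inequality and Lemma 11, simultaneously for all $T$,

$$\log\det\big((L^{-1})_T\big)\le|T|\big(o(1)-\log y\big)+(2\sqrt y+o(1))K.\tag{15}$$

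For $y>1$, the first term is nonpositive with high probability. Letting $y\downarrow1$ and using (8) gives $\mathrm{OPT}\le\log\det L+(2+o(1))K$.

**Lower bound.** Condition on the eigenvalues, so that $k=(1+o(1))K$ in Algorithm 1. By the polar decomposition, $G=VS^{1/2}$ is a standard Gaussian $N\times k$ matrix. Let $T=\{i_1,\dots,i_k\}$, and let $G_T$ and $V_T$ consist of the corresponding rows, in this order.

Each diagonal entry of $G_T$ is a maximum of at least $\lfloor N/k\rfloor$ standard normals, so all of them are at least $(1-o(1))\sqrt{2\log N}$. The choice in block $j$ uses only column $j$. The off-diagonal entries are therefore independent standard normals, and they form a matrix of operator norm $O(\sqrt k)=o(\sqrt{\log N})$ with high probability.

Also $\|S\|=(1+o(1))N$. It follows that $\det(V_T)^2\ge((1-o(1))\tau)^k$. Since $(L^{-1})_T\succeq V_T\,\mathrm{diag}(\lambda_1^{-1},\dots,\lambda_k^{-1})\,V_T^\top$, Lemma 11 gives

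$$\log\det\big((L^{-1})_T\big)\ge\sum_{j\le k}\log\frac\tau{\lambda_j}-o(k)=(2-o(1))K.$$

This proves (9), both for OPT and for the algorithm.

**Size.** Let $T$ be the complement of the MAP set. The left side of (15) is then $(2+o(1))K$. Using (15) with $y>1$, and then with $y'<1$, gives

$$\frac{2(\sqrt{y'}-1)}{\log y'}-o(1)\le\frac{|T|}K\le\frac{2(\sqrt y-1)}{\log y}+o(1).$$

Both bounds tend to $1$ as $y,y'\to1$. ∎
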